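# Learning deterministically with any class of experts using drifting games

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning; Expert advice; Drifting game; Vector balancing

## Abstract

We study deterministic binary prediction with an arbitrary class of experts, finite or infinite, whose predictions lie in $[-1,+1]$. The quantity of interest is the *excess* of the master's mistakes over twice the loss of the best expert. We introduce a balanced form of sequential Rademacher complexity and prove that it gives the minimax excess to within a factor of two, for every class and every number of rounds. It also gives the exact leading constant when the complexity is sublinear and the possible prediction vectors form a symmetric convex set containing the all-ones vector.

For a fixed number $m$ of continuous experts, the best of which has loss at most $k$, we deduce that the optimal mistake bound is $2k+(c_m+o(1))\sqrt{2k}$ as $k\to\infty$, and that a weighted majority vote attains it. Here $c_m$ solves a variational problem, and $c_2\approx0.612$. We also determine, up to universal constants, the value of the adaptive vector balancing game for every pair of norms.

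## 1. Introduction

We ask how well a deterministic master can predict a binary sequence with the help of experts who predict in $[-1,+1]$. An adversary can make such a master err in every round, while an expert that abstains, by predicting $0$, loses only $1/2$ per round. So about $2k$ mistakes are unavoidable when the best expert has loss $k$. What distinguishes one class of experts from another is the excess over $2k$.

Mukherjee and Schapire [14] used drifting games to solve this problem for $m$ unconstrained continuous experts when $m>2^{2^k}$. In that range they found continuous experts to be no stronger than experts predicting in $\{-1,0,+1\}$. Their lower bound for general $m$ gives up a factor of order $\sqrt k$ in the number of experts, and so leaves the excess undetermined when $m$ is fixed and $k$ is large. Moreover, their method, like the Binomial Weights algorithm [6], adds up one potential per expert. It cannot exploit relations among the experts, as one must when there are infinitely many.

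For randomized masters there is a general answer: the minimax regret of any class over $T$ rounds is half of its sequential Rademacher complexity $R_T$ [5,16]. This answer fails for deterministic masters. With two binary experts, $R_T$ grows like $\sqrt T$ while the excess stays bounded.

This paper supplies the deterministic counterpart. In Section 2 we define a complexity $P_T$ by adding one constraint to the definition of $R_T$: before each label is drawn, the prediction of the expert that will be chosen in hindsight must have conditional mean zero. Our main result, stated in Section 3, is that the minimax excess $D_T$ over at most $T$ rounds satisfies
$$\tfrac12P_T\le D_T\le 2P_T$$
for every class and every $T$.

We obtain more when the possible prediction vectors form a symmetric convex set.

- If the set contains the all-ones vector and $P_T=o(T)$, then $D_T=(1+o(1))P_T$.
- Without these two assumptions, $D_T\ge\frac12(R_T-\sqrt{2T})$. It follows that, in every normed space of dimension at least two, random signs are within a factor of four of optimal for balancing adaptively chosen vectors from the unit ball.
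- If the experts are closed under negation, $D_T$ has a three-term formula, accurate up to universal constants.
- For every fixed number of continuous experts, we find a weighted majority master whose excess is asymptotically optimal. This excess has order $\sqrt k$, whereas it is bounded for abstaining experts. Thus the equivalence found in [14] fails for every fixed $m\ge2$ once $k$ is large.

Section 4 proves the general upper bounds and Section 5 the lower bounds. Section 6 treats $m$ continuous experts, and the Appendix proves the three-term formula. We make no claims about computational efficiency.

**Other related work.** Deterministic mistake bounds for imperfect experts go back to Littlestone and Warmuth [11]. For binary classes, Filmus et al. [8] identify the optimal bound with the depth of the best adversary tree. They show that it is $2k+\Theta(d)+O(\sqrt{kd})$ for Littlestone dimension $d$, which does not determine how the excess of a given class grows.

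Our drifting game is a form of Spencer's balancing game [19]. That game has been analyzed for the Euclidean norm [19], the maximum norm [20], and finite sets of vectors [1,3]; see [2] for its general form. Kohn and Serfaty [9] showed that the Euclidean game converges to motion by curvature, and Section 6 can be read as a dual, anisotropic analogue of their result. Limits for randomized masters with few experts are studied in [4,7].

Several tools are borrowed. Potentials are built from extremal martingales in [13,15,21], and the differential equation solved in Section 6 is a variant of that of Mertens and Zamir [13]. Shifting by the all-ones vector is used in [12], and smoothing by sup-convolution is standard [10].

## 2. Expert learning model

A *class* consists of a nonempty set $\mathcal I$ of experts and a set $B\subseteq[-1,+1]^{\mathcal I}$ of possible prediction vectors. Each round has three steps.

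- The adversary presents $x\in B$, where $x_i$ is the prediction of expert $i$.
- The master deterministically predicts $\hat y\in\{-1,+1\}$.
- The adversary reveals $y\in\{-1,+1\}$. The master makes a mistake if $\hat y\ne y$, and expert $i$ loses $\frac12|y-x_i|=\frac12(1-yx_i)$.

Let $L^*$ be the infimum of the experts' total losses. The *excess* is the number of mistakes minus $2L^*$. We write $D_T$ for its minimax value over plays of at most $T$ rounds. We write $M(k)$ for the minimax number of mistakes when the number of rounds is unlimited and the master is promised that $L^*\le k$.

Throughout, we assume that $B=-B$ and $0\in B$. Enlarging a class to meet these conventions does not change $D_T$, as the proof of Lemma 2 shows. For statements about $M(k)$, the presence of $0$ is a real assumption.

The case of $m$ *continuous experts* is $B=[-1,+1]^m$, and that of $m$ *abstaining experts* is $B=\{-1,0,+1\}^m$. A *weighted majority master*, as in [14], chooses weights $w$ before seeing $x$ and predicts the sign of $w\cdot x$, a tie counting as a mistake. Our lower bounds apply to all deterministic masters.

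### 2.1. Balanced Rademacher complexity

A $T$-round *scenario* is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$, a random expert $I$, and random pairs $(x^t,y^t)\in B\times\{-1,+1\}$. The vector $x^t$ is $\mathcal F_t$-measurable. The label $y^t$ is $\mathcal F_{t+1}$-measurable and uniform given $\mathcal F_t$. The *payoff* is
$$\mathbb E\sum_{t=1}^T y^tx^t_I .$$
The supremum of the payoff over all scenarios is the sequential Rademacher complexity $R_T$.

**Definition 1.** A scenario is *balanced* if $\mathbb E[x^t_I\mid\mathcal F_t]=0$ for every $t$. The *balanced Rademacher complexity* $P_T$ is the supremum of the payoff over balanced scenarios.

Let $\Delta$ be the set of finitely supported distributions on $\mathcal I$. Let $p_T(w)$ be the same supremum restricted to $I\sim w$, so that $P_T=\sup_w p_T(w)$. A *split* is a pair $(w,\delta)$ with $w\pm\delta\in\Delta$. For a function $F$ on $\Delta$, put
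$$\mathsf A_\delta F(w)=\tfrac12\big(F(w+\delta)+F(w-\delta)\big).$$

**Lemma 1.** *The following hold.*

(a) *Each $p_t$ is concave, $p_t\le t$, and $0=p_0\le p_1\le\cdots$.*

(b) *For every split $(w,\delta)$ and every $z\in B$ with $w\cdot z=0$,*
$$p_t(w)\ge\delta\cdot z+\mathsf A_\delta p_{t-1}(w).\tag{1}$$

(c) *If concave functions $F_0,\dots,F_T$ satisfy (1) in place of $p_0,\dots,p_T$, and $F_0\ge0$, then $F_T\ge p_T$.*

(d) *$P_T/T$ is nonincreasing.*

**Proof.** For (a), mix two scenarios and reveal in $\mathcal F_1$ which was chosen. This gives concavity. Appending a round with $x=0$ gives monotonicity, and no round pays more than $1$.

For (b), take $x^1=z$, draw $y^1$, and continue with a nearly optimal scenario for $w+y^1\delta$.

For (c), take a balanced scenario and let $w^t$ be the law of $I$ given $\mathcal F_t$. Since $y^t$ is uniform, the law of $I$ given $\mathcal F_t$ and $y^t$ has the form $w^t+y^t\delta^t$, with $\delta^t$ being $\mathcal F_t$-measurable. Then
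$$w^t\cdot x^t=0,\qquad \mathbb E[y^tx_I^t\mid\mathcal F_t]=\delta^t\cdot x^t,\qquad \mathbb E[w^{t+1}\mid\mathcal F_t,y^t]=w^t+y^t\delta^t.\tag{2}$$
By the hypothesis and Jensen's inequality,
$$\mathbb EF_{T-t+1}(w^t)\ge\mathbb E\,y^tx^t_I+\mathbb EF_{T-t}(w^{t+1}).$$
Sum over $t$ and use $F_T(\mathbb Ew^1)\ge\mathbb EF_T(w^1)$.

For (d), delete the round with the smallest expected payoff. What remains is a balanced scenario. □

## 3. Choosing predictions

We first reduce the learning problem to a drifting game. We then describe the master algorithms and state their guarantees, deferring the main proofs.

### 3.1. Drifting games

As in Schapire's drifting games [18], there is one sheep for each expert. The position of the flock is a bounded vector $s\in\mathbb R^{\mathcal I}$, initially $0$. In each round the adversary proposes $z\in B$, and the shepherd moves the flock to $s+z$ or $s-z$. The shepherd's final loss is $\sup_is_i$. With $t$ rounds remaining, the value is
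$$\phi_0(s)=\sup_is_i,\qquad \phi_t(s)=\sup_{z\in B}\min_{\pm}\phi_{t-1}(s\pm z).$$
Since $0\in B$, we have $\phi_{t-1}\le\phi_t$.

**Lemma 2.** *We have $D_T=\phi_T(0)$. If $T-2k>D_T$, then $M(k)<T$. If $T-2k<D_T$, then $M(k)\ge T$.*

**Proof.** Consider the number of mistakes minus twice the loss of expert $i$. A mistake changes it by $yx_i$, and other rounds cannot increase it.

Let $s$ be the sum of $yx$ over the mistakes. By its prediction, the master decides whether the next mistake leads to $s+x$ or $s-x$. It can therefore imitate an optimal shepherd and keep $\sup_is_i\le\phi_T(0)$ through its first $T$ mistakes. A $T$th mistake then implies $2L^*\ge T-\phi_T(0)$.

Conversely, let the adversary propose nearly optimal vectors and always contradict the master. This forces $T$ mistakes with $2L^*\le T-\phi_T(0)+\epsilon$, for any $\epsilon>0$. The same excess is forced if rounds with $z=0$ are omitted, or if $-z$ is presented instead of $z$. □

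### 3.2. Learning with an arbitrary class

Our potentials are functions of the weights on the experts. Given bounded functions $F_0,\dots,F_T$ on $\Delta$, define
$$U_t(s)=\sup_{w\in\Delta}\big(w\cdot s+F_t(w)\big).\tag{3}$$

---

**Algorithm 1** Master algorithm for an arbitrary class

**Require:** $T$ and potentials $F_0,\dots,F_T$

1. Set $s\leftarrow0$ and $r\leftarrow T$.
2. While $r>0$:
   - Receive $x$. Predict $+1$ if $U_{r-1}(s+x)\ge U_{r-1}(s-x)$, and $-1$ otherwise.
   - Receive $y$. After a mistake, set $s\leftarrow s+yx$ and $r\leftarrow r-1$.

---

**Theorem 1** (*Learning with an arbitrary class*)**.** *For every class and every $T$,*
$$\tfrac12P_T\le D_T\le2P_T .$$
*Algorithm 1 with $F_t=2p_t$ guarantees the upper bound.*

**Corollary 1.** *If $2k$ is a positive integer and $P_{2k}\le k/2$, then*
$$\tfrac12P_{2k}-1\le M(k)-2k\le4P_{2k}.$$

**Proof.** Put $n=2k$ and $M=M(k)$. Presenting $0$ repeatedly shows that $M\ge n$. For every integer $T$ with $n\le T\le M$, Lemmas 1(d) and 2 give
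$$T-n\le D_T\le2TP_n/n\le T/2.$$
Hence $M\le2n$ and $M-n\le4P_n$. Lemma 2 also gives $M+1-n\ge D_{M+1}\ge D_n\ge P_n/2$. □

As a first example, let $B$ be finite. Sum $1-|w\cdot z|$ over one representative $z$ of each nonzero pair $\pm z$. The resulting function is concave and nonnegative, and it satisfies (1) when used for every $t$. Lemma 1(c) gives $P_T\le|B|/2$. We recover the classical fact that finite balancing games have bounded value [1]. In particular, $M(k)\le2k+3^m$ for $m$ abstaining experts.

### 3.3. Learning with convex classes

The set $B$ is convex whenever the experts are linear functions on a convex set of instances. Write $\mathbf 1$ for the all-ones vector.

**Theorem 2** (*Exact leading constant*)**.** *Suppose $B$ is convex and $\mathbf 1\in B$. With $\gamma=P_T/T$,*
$$\big(1-2\sqrt\gamma-1/T\big)P_T\le D_T\le(1+20\gamma)P_T.$$

If also $P_T=o(T)$, the proof of Corollary 1 now gives $M(k)=2k+(1+o(1))P_{2k}+O(1)$ as the integer $2k$ tends to infinity.

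For every convex class, we can compare with randomized prediction directly.

**Theorem 3** (*Comparison with random signs*)**.** *If $B$ is convex, then*
$$\tfrac12\big(R_T-\sqrt{2T}\big)\le D_T\le R_T.$$

A real normed space defines a convex class: the instances form its unit ball and the experts form the dual unit ball. The shepherd then chooses signs so as to keep the norm of a sum small, and $R_T$ is the worst-case expected norm under random signs.

**Corollary 2.** *In every real normed space of dimension at least two, $R_T/4\le D_T\le R_T$ for all $T$.*

**Proof.** By John's theorem, a two-dimensional subspace carries a Euclidean norm with $\|z\|\le|z|\le\sqrt2\|z\|$. Proposing Euclidean unit vectors orthogonal to $s$ forces $|s|=\sqrt T$. So $\sqrt{2T}\le2D_T$, and Theorem 3 applies. □

The term $\sqrt{2T}$ cannot simply be dropped from Theorem 3, since $D_T=1$ on the real line. The next theorem accounts for this one-dimensional effect. After scaling, it covers the balancing game with vectors bounded in any norm and the sum measured in any other.

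**Theorem 4** (*Classes closed under negation*)**.** *Suppose $B$ is convex, the negative of every expert is an expert, and $\sup_{x\in B}\|x\|_\infty=1$. Fix an expert $i$ and $z^*\in B$ with $z^*_i\ge1/2$. Let $B'=\{x\in B:x_i=0\}$, let $\sigma=\sup_{x\in B'}\|x\|_\infty$, and let $R'_T$ be the sequential Rademacher complexity of $B'$. Then, for all $T\ge1$,*
$$\tfrac1{30}\big(1+\sqrt{\sigma T}+R_T'\big)\le D_T\le20\big(1+\sqrt{\sigma T}+R'_T\big).$$

### 3.4. Choosing weights for $m$ continuous experts

Now let $B=[-1,+1]^m$ with $m\ge2$. For $w\in\Delta$ and $\delta$ with $\sum_i\delta_i=0$, put
$$N_w(\delta)=\max\{\delta\cdot z:z\in B,\ w\cdot z=0\}=\min_{c\in\mathbb R}\|\delta-cw\|_1.$$
The second expression follows from linear programming duality, and shows that $N$ is continuous.

**Definition 2.** A continuous concave function $\psi:\Delta\to[0,\infty)$ is *admissible* if, on every segment in the relative interior of $\Delta$, the function $h(u)=\psi(w+u\delta)$ satisfies
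$$-h(u)h''(u)\ge N_{w+u\delta}(\delta)^2\quad\text{for almost every }u.\tag{4}$$
Let $c_m$ be the infimum of $\max_\Delta\psi$ over admissible $\psi$.

---

**Algorithm 2** Weighted majority master for continuous experts

**Require:** $T$ and an admissible $\psi$

1. Set $s\leftarrow0$ and $r\leftarrow T$.
2. While $r>0$:
   - Choose $w\in\Delta$ maximizing $w\cdot s+\sqrt r\,\psi(w)$.
   - Receive $x$ and predict the sign of $w\cdot x$.
   - Receive $y$. After a mistake, set $s\leftarrow s+yx$ and $r\leftarrow r-1$.

---

Let $g$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 5** (*Learning with $m$ continuous experts*)**.** *Fix $m\ge2$.*

(a) *The infimum defining $c_m$ is attained, and as $k\to\infty$,*
$$M(k)=2k+(c_m+o(1))\sqrt{2k}.$$
*Algorithm 2, with a minimizing $\psi$ and a suitable $T$, achieves this bound.*

(b) *The constant $c_2\approx0.612$ is the unique positive root of $g(a)=2a\Phi(-a)$.*

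(c) *For $1\le K<m$, we have $\Phi^{-1}(1-K/m)-1/K\le c_m\le\sqrt{2\ln m}$. In particular, $c_m=\sqrt{2\ln m}-o(1)$ as $m\to\infty$.*

For comparison, the bound of [14] is the largest $q$ with $2^q\le m\sum_{j\le k}\binom{q+1}{j}$. By the central limit theorem, it has $\Phi^{-1}(1-\frac1{2m})$ in place of $c_m$. This is about $0.674$ for two experts.

## 4. Analysis of the master algorithm

Both general upper bounds come from the next lemma. The master is in danger only if each label would help some mixture of experts, and then the two mixtures must disagree.

**Lemma 3.** *Let $0\le F_0\le\dots\le F_T$ be bounded functions on $\Delta$. Suppose that, whenever $1\le t\le T$, $z\in B$, and $w_\pm\in\Delta$ satisfy $w_+\cdot z>0>w_-\cdot z$, there is $q\in[0,1]$ with*
$$F_t\big(qw_++(1-q)w_-\big)\ge q\big(w_+\cdot z+F_{t-1}(w_+)\big)+(1-q)\big(-w_-\cdot z+F_{t-1}(w_-)\big).\tag{5}$$
*Then Algorithm 1 has excess at most $\sup F_T$ through its first $T$ mistakes.*

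**Proof.** We claim that $\min_\pm U_{t-1}(s\pm z)\le U_t(s)$. Otherwise there are $w_\pm\in\Delta$ with
$$w_\pm\cdot(s\pm z)+F_{t-1}(w_\pm)>U_t(s).$$
Since $F_{t-1}\le F_t$, this forces $w_+\cdot z>0>w_-\cdot z$. Average the two displayed inequalities with weights $q$ and $1-q$. By (5), the mixture $w=qw_++(1-q)w_-$ satisfies $w\cdot s+F_t(w)>U_t(s)$, contradicting (3).

So $U_r(s)$ never increases during the algorithm. It starts at $\sup F_T$ and is always at least $\sup_is_i$. □

**Proof of the upper bound in Theorem 1.** We verify (5) for $F_t=2p_t$. Choose $q$ so that $w=qw_++(1-q)w_-$ satisfies $w\cdot z=0$. By replacing $z$ with $-z$ and exchanging $w_+$ and $w_-$ if necessary, assume $q\le1/2$.

Put $\delta=w-w_-$. Then $w+\delta=2qw_++(1-2q)w_-$, so $(w,\delta)$ is a split. Concavity gives
$$\mathsf A_\delta p_{t-1}(w)\ge q\,p_{t-1}(w_+)+(1-q)\,p_{t-1}(w_-).$$
Also, $w\cdot z=0$ gives
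$$q\,w_+\cdot z-(1-q)\,w_-\cdot z=2(1-q)\,\delta\cdot z\le2\,\delta\cdot z.$$
Now (5) follows from twice (1). □

**Proof of the upper bound in Theorem 2.** By Theorem 1 we may assume $\gamma>0$. Take any split $(w,\delta)$ and any $z\in B$ with $j:=\delta\cdot z\ge0$. The vector $(z-(w\cdot z)\mathbf 1)/(1+|w\cdot z|)$ lies in $B$ and is orthogonal to $w$. Since $\delta\cdot\mathbf 1=0$, (1) gives
$$p_t(w)-\mathsf A_\delta p_{t-1}(w)\ge\frac j{1+|w\cdot z|}\ge\frac j2.\tag{6}$$

Put $\mu=2\gamma$ and $G=\frac2T\sum_{t=0}^{T-1}p_t$. Then $G$ is concave and $0\le G\le2P_T$. Summing (6) over $t$ yields
$$G(w)-\mathsf A_\delta G(w)\ge j-\mu.$$
For a positive integer $n$, apply this to the splits $(w+l\delta/n,\delta/n)$ for integers $|l|<n$, and add with weights $n-|l|$. The left sides telescope and the weights sum to $n^2$, so
$$G(w)-\mathsf A_\delta G(w)\ge nj-n^2\mu.$$
This also holds for $n=0$, by concavity. Taking $n$ nearest to $j/(2\mu)$, we get
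$$4\mu\big(G(w)-\mathsf A_\delta G(w)\big)\ge j^2-\mu^2.\tag{7}$$

We apply Lemma 3 with $F_t=p_t+4\mu G+\mu^2t$ and $q=1/2$. Write $w_\pm=w\pm\delta$. The condition $w_+\cdot z>0>w_-\cdot z$ says that $|w\cdot z|<j$. By (6) and (7),
$$F_t(w)-\mathsf A_\delta F_{t-1}(w)\ge\frac j{1+j}+j^2\ge j,$$
which is (5). Finally, $\sup F_T\le P_T+8\mu P_T+\mu^2T=(1+20\gamma)P_T$. □

## 5. Lower bounds

A scenario succeeds only on average over the labels, whereas the adversary must succeed against every choice of signs. We connect the two through the functions
$$\Gamma_t(w)=\inf_s\big(\phi_t(s)-w\cdot s\big).$$
They are concave, satisfy $0\le\Gamma_t\le D_t$, and by definition obey
$$\phi_t(s)\ge w\cdot s+\Gamma_t(w)\quad\text{for all }s\text{ and }w.\tag{8}$$

**Proof of the lower bound in Theorem 1.** Fix a split $(w,\delta)$, a vector $z\in B$ with $w\cdot z=0$, and a position $s$. Put
$$u=\delta\cdot s+\tfrac12\big(\Gamma_{t-1}(w+\delta)-\Gamma_{t-1}(w-\delta)\big).$$
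For $v\in\{0,z,-z\}$, apply (8) at $s+v$ with both $w+\delta$ and $w-\delta$, and take the larger bound:
$$\phi_{t-1}(s+v)\ge w\cdot s+\mathsf A_\delta\Gamma_{t-1}(w)+|u+\delta\cdot v|.$$
If the adversary proposes $0$, the last term is $|u|$. If it proposes $z$, that term is at least $|\delta\cdot z|-|u|$ for either sign. One of these two numbers is at least $|\delta\cdot z|/2$. Since $s$ was arbitrary,
$$\Gamma_t(w)\ge\tfrac12\,\delta\cdot z+\mathsf A_\delta\Gamma_{t-1}(w).$$
Lemma 1(c) now gives $p_T\le2\Gamma_T\le2D_T$. □

**Proof of the lower bound in Theorem 2.** We may assume $0<\gamma<1$ and $D_T\le P_T$. Put $\eta=\sqrt\gamma$. With $w,\delta,z,s$ as above, define $a$ and $b$ by
$$\phi_{t-1}\big(s\pm(1-\eta)z\big)=a\pm b.$$
Applying (8) with $w\pm\delta$, and then with $w$, gives
$$a\ge w\cdot s+(1-\eta)\,\delta\cdot z+\mathsf A_\delta\Gamma_{t-1}(w),\qquad a-|b|\ge w\cdot s+\Gamma_{t-1}(w).$$

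Let $\theta$ be the point of $[-\eta,\eta]$ nearest to $b$. The adversary proposes $(1-\eta)z-\theta\mathbf 1\in B$. Since $\phi_{t-1}(s+c\mathbf 1)=\phi_{t-1}(s)+c$, this secures $a-|b-\theta|$, which equals either $a$ or $a-|b|+\eta$. Therefore
$$\Gamma_t(w)\ge\min\big\{\Gamma_{t-1}(w)+\eta,\ \ (1-\eta)\,\delta\cdot z+\mathsf A_\delta\Gamma_{t-1}(w)\big\}.\tag{9}$$

We remove the first alternative by reserving $n=\lfloor D_T/\eta\rfloor+1$ rounds. Here $n/T\le\sqrt\gamma+1/T$, so the theorem is trivial if $n\ge T$. Otherwise, for $0\le t\le T-n$, define the nonnegative concave functions
$$F_t(w)=\min_{0\le l\le n}\big(\Gamma_{t+l}(w)+(n-l)\eta\big).$$
Fix $t\ge1$ and $w$, and take the smallest minimizing $l$. It is not $0$, because $n\eta>D_T\ge\Gamma_{t+n}(w)$. Comparing with $l-1$ shows that $\Gamma_{t+l}(w)<\Gamma_{t+l-1}(w)+\eta$. So the second alternative in (9) applies at time $t+l$, and
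$$F_t(w)\ge(1-\eta)\,\delta\cdot z+\mathsf A_\delta F_{t-1}(w).$$
By parts (c) and (d) of Lemma 1,
$$D_T\ge\sup F_{T-n}\ge(1-\eta)P_{T-n}\ge(1-\eta)(1-n/T)P_T,$$
and the bound follows. □

### 5.1. Lower bound for general convex classes

Without the all-ones vector, the adversary needs another direction in which to cancel the shepherd's advantage. It simulates the game against random signs at a nearby position, and uses the displacement to that position as the direction.

**Proof of Theorem 3.** Define $\rho_0=\phi_0$ and
$$\rho_t(s)=\sup_{z\in B}\tfrac12\big(\rho_{t-1}(s+z)+\rho_{t-1}(s-z)\big).$$
Backward induction gives $R_T=\rho_T(0)$ and $\phi_t\le\rho_t$, which proves the upper bound. Also $\rho_{t-1}\le\rho_t$.

Let $\|v\|=\inf\{c>0:v\in cB\}$ on the linear span of $B$. This is a norm, and $\|v\|_\infty\le\|v\|$. Its unit ball lies between $B$ and $(1+\epsilon)B$ for every $\epsilon>0$. By homogeneity we may therefore assume that the unit ball is $B$. For $\lambda>0$, put
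$$G_t(s)=\sup_v\Big(\rho_t(s+v)-\frac{\|v\|^2}{2\lambda}\Big).$$
Then $G_T(0)\ge R_T$ and $G_0\le\phi_0+\lambda/2$. We claim that
$$\sup_{z'\in2B}\min_\pm G_{t-1}(s\pm z')\ge G_t(s)-1/\lambda.\tag{10}$$

Choose $v$ within $\epsilon$ of the supremum defining $G_t(s)$. Put $\xi=s+v$ and $r=\|v\|$. Choose $z\in B$ within $\epsilon$ of the supremum defining $\rho_t(\xi)$, and write $\rho_{t-1}(\xi\pm z)=a\pm b$. We may assume $b\ge0$. By these choices,
$$a-\frac{r^2}{2\lambda}\ge G_t(s)-2\epsilon.$$
On the other hand,
$$a+b\le\rho_t(\xi+z)\le G_t(s)+\frac{(r+1)^2}{2\lambda}.$$
Subtracting gives $b\le r/\lambda+1/(2\lambda)+2\epsilon$.

If $r>0$, let $e=v/r$ and $\theta=\min\{1,\lambda b/r\}$. If $r=0$, let $e=0$ and $\theta=0$. In both cases $0\le b-\theta r/\lambda\le1/(2\lambda)+2\epsilon$. The adversary proposes $z'=z-\theta e\in2B$. Since $(s\pm z')+(v\pm\theta e)=\xi\pm z$,
$$\begin{aligned}G_{t-1}(s\pm z')&\ge a\pm b-\frac{(r\pm\theta)^2}{2\lambda}\\&=a-\frac{r^2}{2\lambda}-\frac{\theta^2}{2\lambda}\pm\Big(b-\frac{\theta r}\lambda\Big)\ge G_t(s)-\frac1\lambda-4\epsilon .\end{aligned}$$
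This proves (10).

The game with moves in $2B$ has value $2D_T$. Iterating (10) gives $2D_T\ge R_T-T/\lambda-\lambda/2$. Take $\lambda=\sqrt{2T}$. □

## 6. Proof of Theorem 5

Part (a) rests on two lemmas. We first show that they suffice.

**Lemma 4.** *There is an admissible $\psi$ with $\max\psi\le\liminf_TP_T/\sqrt T$.*

**Lemma 5.** *For every admissible $\psi$, Algorithm 2 has excess at most $(\max\psi+o(1))\sqrt T$ through its first $T$ mistakes.*

**Proof of Theorem 5(a).** The standard exponential moment bound gives $P_T\le R_T\le\sqrt{2T\ln m}$. Hence $D_T=P_T+o(\sqrt T)$ by Theorem 2. For the function $\psi$ of Lemma 4,
$$c_m\le\max\psi\le\liminf_TD_T/\sqrt T\le\limsup_TD_T/\sqrt T\le c_m,$$
where the last step is Lemma 5. Equality holds throughout, and Lemma 2 gives the formula for $M(k)$. For the algorithm, take the least $T$ for which $T-2k$ exceeds the bound of Lemma 5. A $T$th mistake is then impossible. □

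**Proof of Lemma 4.** On the relative interior of $\Delta$, put $\psi=\liminf_Tp_T/\sqrt T$. This function is concave, nonnegative and bounded. Any such function on the relative interior of a polytope extends continuously to the polytope [17, Theorem 10.3]. The bound on $\max\psi$ is immediate, so only (4) remains.

The concave functions $\inf_{t\ge T}p_t/\sqrt t$ increase to $\psi$. By Dini's theorem,
$$p_T\ge(\psi-o(1))\sqrt T\tag{11}$$
uniformly on compact subsets of the relative interior.

A concave function of one variable has a second-order Taylor expansion almost everywhere. Consider such a point of $h(u)=\psi(w+u\delta)$, say $u=0$, with $\delta\ne0$. Fix $A>-h''(0)$ and $0<N<N_w(\delta)$. For some $r>0$ and all $|u|\le r$, the point $w+u\delta$ is interior, and
$$h(u)\ge h(0)+h'(0)u-Au^2/2,\qquad N_{w+u\delta}(\delta)\ge N.$$

Put $\beta=N/A$ and fix a small $\tau>0$. For large $T$, run a symmetric random walk from $0$ for $n=\lfloor\tau T\rfloor$ steps of size $\ell=\beta/\sqrt T$. Freeze it when its absolute value reaches $r/2$. Let $Z$ be its final position and $\nu$ the number of steps actually taken. Then
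$$\mathbb EZ=0,\qquad\mathbb EZ^2=\ell^2\,\mathbb E\nu\le\beta^2\tau.$$
Chebyshev's inequality gives $\mathbb E\nu\ge n(1-4\beta^2\tau/r^2)$. Repeated use of (1) gives
$$p_T(w)\ge\ell N\,\mathbb E\nu+\mathbb E\,p_{T-n}(w+Z\delta).$$
Divide by $\sqrt T$, take the lower limit, and use (11):
$$h(0)\ge\beta N\tau(1-4\beta^2\tau/r^2)+\sqrt{1-\tau}\,\big(h(0)-A\beta^2\tau/2\big).$$
Comparing first-order terms as $\tau\to0$ yields $h(0)\ge2\beta N-A\beta^2=N^2/A$. Now let $A\to-h''(0)$ and $N\to N_w(\delta)$. □

We will use admissibility in the following form.

**Lemma 6.** *Let $\psi$ be admissible. Suppose that $\psi\le H$ and $N_{w+u\delta}(\delta)\ge N\ge0$ along a segment of $\Delta$, where $H>0$. Then $\psi(w+u\delta)+N^2u^2/(2H)$ is concave in $u$ along that segment.*

**Proof.** For a concave $h$, the distribution $-h''$ is a nonnegative measure that dominates its almost-everywhere density. So (4) proves the claim for interior segments. For other segments, shrink toward the uniform distribution and use the continuity of $\psi$ and $N$. □

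**Proof of Lemma 5.** Put $H_0=\max\psi$, which is positive by (4). Let $\omega$ be a nondecreasing modulus of continuity for $\psi$ in the $\ell_1$ norm, positive away from $0$. Define $U_r$ by (3) with $F_r=\sqrt r\,\psi$.

Consider a mistake with weights $w$, so that $z=yx$ satisfies $w\cdot z\le0$. Let $w'=w+\delta$ attain $U_{r-1}(s+z)$, and put $j=w'\cdot z$. Suppose that $H$ and $N$ satisfy the hypotheses of Lemma 6 on the segment from $w$ to $w'$. Since $w$ attains $U_r(s)$, that lemma gives
$$w'\cdot s+\sqrt r\,\psi(w')\le U_r(s)-\frac{\sqrt r\,N^2}{2H}.$$
Using $\sqrt r-\sqrt{r-1}\ge1/(2\sqrt r)$, we obtain
$$U_{r-1}(s+z)-U_r(s)\le j-\frac{\sqrt r\,N^2}{2H}-\frac{\psi(w')}{2\sqrt r}.\tag{12}$$

Assume that the left side is positive. Then $0<j\le\delta\cdot z\le\|\delta\|_1$. The shift used in (6) shows that $N_v(\delta)\ge\|\delta\|_1/2$ for every $v\in\Delta$. Using this and $H=H_0$ in (12), we get
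$$\|\delta\|_1\le\kappa:=8H_0/\sqrt r.$$
Along the segment, $v\cdot z$ passes through zero, so $|v\cdot z|\le\kappa$. The same shift now allows $N=j/(1+\kappa)$, and we may take $H=\psi(w')+\omega(\kappa)$. By the arithmetic–geometric mean inequality, (12) is at most
$$j-N+\frac{\omega(\kappa)}{2\sqrt r}\le\kappa^2+\frac{\omega(\kappa)}{2\sqrt r}=o(r^{-1/2}).$$
These increases sum to $o(\sqrt T)$. Finally, $U_T(0)=H_0\sqrt T$ and $U_r(s)\ge\max_is_i$. □

For the remaining parts, let $J(u)=g(\Phi^{-1}(u))$, with $J(0)=J(1)=0$. This function satisfies $J'=-\Phi^{-1}$, $JJ''=-1$ and $J<1/2$.

**Proof of Theorem 5(b).** The quantity
$$\frac{a\Phi(-a)}{g(a)}=\int_0^\infty e^{-v-v^2/(2a^2)}\,dv$$
increases strictly from $0$ to $1$, so the root $a$ exists and is unique.

For $w=(1-u,u)$ and $\delta=(-1,1)$, we have $N_w(\delta)=1/\max\{u,1-u\}$. Put $b=\Phi(-a)$ and define
$$h(u)=h(1-u)=\frac{1-u}b\,J\Big(\frac{bu}{1-u}\Big),\qquad0\le u\le\tfrac12.$$
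Differentiation gives $-hh''=(1-u)^{-2}$ on $(0,\frac12)$. The left derivative at $\frac12$ is $2a-g(a)/b=0$. So $h$ is twice continuously differentiable on $(0,1)$ and is admissible, with equality in (4). Its maximum is $g(a)/(2b)=a$.

Let $\tilde h$ be admissible, and suppose that $\tilde h<h$ on some maximal interval. Since $h(0)=h(1)=0$, the two functions agree at the endpoints of this interval. Inside it, (4) gives $-\tilde h''\ge-h''$, so $\tilde h-h$ is concave. Hence $\tilde h\ge h$ there, a contradiction. Thus $c_2=a$. □

**Proof of Theorem 5(c).** The upper bound follows from $D_T\le R_T\le\sqrt{2T\ln m}$.

For the lower bound, let $\psi$ be admissible. On $C=\{w\in\Delta:\max_iw_i\le1/K\}$, define $\chi(w)=\frac1K\sum_iJ(Kw_i)$. Let $w$ maximize $\chi-\psi$ on $C$, and put $J_i=J(Kw_i)/K$.

Take a vertex $z$ of the polytope $\{z\in B:w\cdot z=0,\ \sum_iJ_iz_i=0\}$. All but at most two of its coordinates are $\pm1$. Put $\delta_i=J_iz_i$ and $S=\delta\cdot z$. Then
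$$N_w(\delta)\ge S\ge\chi(w)-1/K.$$
For small $|u|$, the point $w+u\delta$ lies in $C$. The second derivative of $\chi(w+u\delta)$ at $u=0$ is $-S$.

Suppose that $\psi(w)<S$. On a short segment around $w$, Lemma 6 then applies with $N^2/H>S$. This makes $\chi-\psi$ strictly convex near $u=0$, contradicting maximality. So $\psi(w)\ge S$, and $\chi-\psi\le1/K$ throughout $C$.

At the uniform distribution, $\chi=(m/K)J(K/m)\ge\Phi^{-1}(1-K/m)$, because $g(a)\ge a\Phi(-a)$. The last assertion follows by taking $K=\ln m$. □

## 7. Conclusion

Balanced Rademacher complexity determines the minimax excess of a deterministic master to within a factor of two for every class. For convex classes that contain the all-ones vector and have sublinear complexity, it determines the leading constant as well. This leads to an asymptotically optimal weighted vote for each fixed number of continuous experts.

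We do not have a closed form for $c_m$ when $m\ge3$. It also remains to determine which infinite classes admit a near-optimal master that is a weighted majority vote, and when such a master can be computed efficiently.

## Appendix. Proof of Theorem 4

Closure under negation means that $\phi_0(s)=\|s\|_\infty$.

### A.1. Lower bound

First, $D_T\ge D_1=1$. If $\sigma=0$, nothing more is needed. Otherwise choose $z'\in B'$ and an expert $j$ with $z_j'\ge\sigma/2$, and fix $H>0$.

The adversary keeps the position in the form $s=\alpha z^*+\beta z'$. While $\|s\|_\infty\le H$, coordinates $i$ and $j$ give $|\alpha|\le2H$ and $|\beta|\le6H/\sigma$. During this time the adversary proposes
$$\tfrac12\Big(z^*-\frac\alpha{2H}z'\Big)\in B.$$
Once $\|s\|_\infty>H$, it proposes $0$.

For either sign, the displayed move increases $\alpha^2/(4H)+\beta$ by exactly $1/(16H)$. This quantity is at most $7H/\sigma$ while $\|s\|_\infty\le H$. The adversary therefore exceeds $H$ whenever $T>112H^2/\sigma$, so $\sqrt{\sigma T}\le\sqrt{112}\,D_T\le11D_T$.

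Theorem 3, applied to $B'/\sigma$, gives
$$R_T'\le2D_T+\sigma\sqrt{2T}\le(2+\sqrt{224})D_T\le17D_T.$$
Adding the three estimates proves the lower bound.

### A.2. Upper bound

By Theorem 1, it suffices to bound the payoff of a balanced scenario. The argument works with any positive upper bound on $\sigma$ in place of $\sigma$, so we may assume $\sigma>0$. We use the notation of (2).

Write $x^t=\alpha_tz^*+3\tilde x^t$, where $\alpha_t=x_i^t/z_i^*\in[-2,2]$. Then $\tilde x^t\in B'$. Put $u_t=w^t\cdot z^*$ and $d_t=\delta^t\cdot z^*$. Balance gives $|\alpha_tu_t|\le3\sigma$, and so $|\alpha_t|(\sigma+|u_t|)\le5\sigma$. The payoff is therefore at most
$$3R'_T+5\,\mathbb E\sum_t\sigma r_t,\qquad r_t=\frac{|d_t|}{\sigma+|u_t|}.$$

Let $h(u)=|u|-\sigma\ln(1+|u|/\sigma)$. Then $0\le h\le1$ on $[-1,1]$ and $h''(u)=\sigma/(\sigma+|u|)^2$. Define
$$e_t=\tfrac12\big(h(u_t+d_t)+h(u_t-d_t)\big)-h(u_t).$$
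By (2) and Jensen's inequality, $\mathbb E\sum_te_t\le1$. By Taylor's formula,
$$e_t\ge\int_0^{|d_t|}\frac{\sigma(|d_t|-v)}{(\sigma+|u_t|+v)^2}\,dv=\sigma\big(r_t-\ln(1+r_t)\big)\ge\frac{\sigma r_t^2}{2(1+r_t)}.$$
Solving this quadratic inequality gives $\sigma r_t\le2e_t+\sqrt{2\sigma e_t}$. By Cauchy–Schwarz, $\mathbb E\sum_t\sigma r_t\le2+\sqrt{2\sigma T}$. Hence
$$D_T\le2P_T\le20+10\sqrt{2\sigma T}+6R'_T.\qquad\square$$
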